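# Sharpness-Aware Minimization Alone can Attain Optimal Adversarial Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Zhu and Zhang (2023) proved, in a model with one robust feature, that Sharpness-Aware Minimization (SAM) raises the weight of that feature when only this weight is trained and perturbed. We strengthen their inequality to an exact equivalence with adversarial training (AT). In their model, we train all weights and allow all perturbations tangent to the normalization. At every radius, SAM then returns a classifier that is optimally robust, among all classifiers, at a matching attack budget. We bound this budget on both sides and correct the published relation between the two radii. For unrestricted perturbations, we find the sharp threshold below which a small radius reduces robustness. We then treat Gaussian mixtures with arbitrary mean and covariance. There, flatness certifies the robustness of every linear classifier, and unrestricted Euclidean SAM has exactly the same solutions as $\ell_2$-AT. A suitable perturbation geometry gives the same equivalence for every attack norm.

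## 1 Introduction

Sharpness-Aware Minimization (SAM) (Foret et al., 2021) judges a parameter $w$ by the worst loss near it, and solves

$$\min_w\ \max_{\|\delta\|_2\le\rho}L(w+\delta). \tag{1}$$

Adversarial training (AT) (Madry et al., 2018) instead perturbs each input within a budget $\epsilon$. Although (1) involves no adversarial input, Wei et al. (2023) observed that it makes networks more robust.

Their explanation uses the data model of Tsipras et al. (2019). Its main theorem is $w_1^{SAM}>w_1^*$: SAM gives the robust feature more weight than standard training does. The proof freezes every other weight, and the gain is estimated only for small $\rho$. This leaves two research questions (**RQs**):

- **RQ1**: How much robustness does SAM give at an arbitrary radius, when the whole weight vector is trained and perturbed?
- **RQ2**: Can SAM reproduce AT exactly when the features have arbitrary strengths and correlations?

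We study both for global solutions of (1), with linear classifiers and the population 0–1 loss. This is the setting of the proofs of Wei et al. Our contributions are as follows.

1. In their model, SAM with all tangent perturbations has the same set of solutions as AT. Each solution is optimally robust at a budget that we bound on both sides for every $\rho$ (Theorems 4.2 and 4.4).
2. Without tangency, the inequality $w_1^{SAM}>w_1^*$ can reverse. We find the exact threshold for small radii (Theorem 4.3). Together with the first contribution, this answers **RQ1**.
3. For Gaussian mixtures, we prove a dimension-free certificate from flatness to robust accuracy (Theorem 5.2). We use it to prove an exact equivalence between SAM and AT, with an explicit formula relating $\rho$ and $\epsilon$ (Theorem 5.3). This answers **RQ2**.

## 2 Background and related work

### 2.1 Sharpness-aware minimization (SAM)

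The closest works are Wei et al. (2023) and its extension by Zhang et al. (2024). The latter adds that robust accuracy increases with the robust weight up to the AT value, and keeps the one-coordinate analysis. Both state

$$w_1^{SAM}\approx w_1^*\left(1+\tfrac23\rho^2\right),\qquad 2+\frac{3}{\rho^2}\approx\frac{2\eta}{\epsilon}, \tag{2}$$

where $\eta$ is the mean of each of the $d$ non-robust features. We show that the coefficient in their setting is $1/(3d)$ rather than $2/3$. The difference arises because the derivation of (2) in Wei et al. replaces the factor $e^{-w^2/(2d)}$ by $e^{-w^2}$.

Sharpness depends on the scale of the weights (Dinh et al., 2017), and adapted perturbation sets were proposed by Kwon et al. (2021) and Kim et al. (2022). Andriushchenko and Flammarion (2022) note that a separate weight perturbation for each example lowers a linear margin by $\rho\|x\|_2$. In our setting one perturbation is shared by the whole population, so this pointwise link with AT is unavailable.

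### 2.2 Adversarial robustness

Optimal robust classifiers for two Gaussians with a common covariance are known for every attack norm (Bhagoji et al., 2019; Dan et al., 2020). We use their characterization and translation argument. Our contribution is to show that SAM finds these classifiers.

Wu et al. (2020) and Stutz et al. (2021) relate flatness to robust generalization. Yoo and Yoon (2025) translate between input and weight perturbations through Jacobians, and Walter et al. (2025) derive local robustness from relative flatness. These works concern more general networks and do not identify SAM solutions with optimally robust classifiers.

## 3 Geometric understanding

The accuracy of a linear classifier is unchanged by positive rescaling. The weights that reach a given accuracy therefore form a cone, and SAM looks for the center of a ball inscribed in such a cone. Such centers are studied by Henrion and Seeger (2010).

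For Gaussian data with mean $\mu$ and covariance $\Sigma$, the cone is elliptic:

$$\mu\cdot w>0,\qquad w^\top\left(\Sigma-\mu\mu^\top/s^2\right)w\le0 .$$

Classically, the best center lies on its axis, which is an eigenvector of this matrix. We observe that the eigenvector equation is also the optimality condition of $\ell_2$-AT.

With a binary robust feature the cone is no longer elliptic, and two effects compete. Accuracy falls more slowly when the robust weight is too large than when it is too small, which pushes that weight up. On the other hand, shrinking the remaining weights changes the weight ratio more than enlarging them does, which pushes it down. Tangent perturbations exclude this rescaling. The next two sections make these observations precise.

## 4 Theoretical analysis

### 4.1 A binary classification model

Fix $p\in(1/2,1)$, $q=1-p$, $\eta>0$ and $d\ge2$. The label $y$ is uniform on $\{\pm1\}$. Given $y$, the features are independent, with

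$$\Pr(x_1=y)=p,\qquad \Pr(x_1=-y)=q,\qquad x_2,\dots,x_{d+1}\sim\mathcal N(\eta y,1).$$

Let $A(w)$ be the accuracy of $\operatorname{sgn}(w\cdot x)$. Let $R_\epsilon(w)$ be its accuracy against attacks of $\ell_\infty$ norm at most $\epsilon$. As in Wei et al., attacks leave $x_1$ unchanged.

Write $w=(w_1,w')$ and normalize $\|w'\|_2=\sqrt d$, which includes their choice $w'=\mathbf 1$. A *SAM solution* maximizes $\min_\delta A(w+\delta)$ over all normalized $w$. We consider three ranges for $\delta=(\delta_1,\delta')$:

- **Coordinate SAM**: $|\delta_1|\le\rho$ and $\delta'=0$. This is the case studied previously.
- **Tangent SAM**: $\|\delta\|_2\le\rho$ and $\delta'\cdot w'=0$.
- **Unrestricted SAM**: $\|\delta\|_2\le\rho$.

Throughout, $\Phi$ and $\varphi$ are the standard normal distribution function and density, and

$$\Lambda=\ln(p/q),\qquad m=\eta\sqrt d,\qquad t_*=\frac{\Lambda}{2m}.$$

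### 4.2 Standard training (ST) and adversarial training (AT)

The following weights were computed by Wei et al. Their optimality among all classifiers follows from the standard translation argument.

**Proposition 4.1.** *For $0\le\epsilon<\eta$, the unique normalized maximizer of $R_\epsilon$ is*

$$w^{AT}(\epsilon)=\left(\frac{\Lambda}{2(\eta-\epsilon)},\ \mathbf 1\right).$$

*No measurable classifier has larger robust accuracy at budget $\epsilon$.*

The case $\epsilon=0$ is the ST solution $w^*$, with $w_1^*=\Lambda/(2\eta)$.

### 4.3 Sharpness-Aware Minimization (SAM)

We first remove the restriction to a single weight.

**Theorem 4.2 (Coordinate and tangent SAM).** *For either method and every $\rho>0$, the SAM solution exists, is unique, and has the form*

$$w^{SAM}=(w_1^{SAM},\mathbf 1),\qquad w_1^{SAM}>w_1^*.$$

*The map $\rho\mapsto w_1^{SAM}$ is continuous and onto $(w_1^*,\infty)$. For coordinate SAM it is strictly increasing. As $\rho\to0$ with $p,\eta,d$ fixed,*

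$$w_1^{SAM}=w_1^*\left(1+\kappa\,\frac{\rho^2}{d}+O(\rho^3)\right), \tag{3}$$

*where $\kappa=1/3$ for coordinate SAM and $\kappa=1/2$ for tangent SAM.*

Perturbing the non-robust weights tangentially thus raises the leading gain by half. The tangency condition cannot be dropped.

**Theorem 4.3 (Unrestricted SAM).** *For all sufficiently small $\rho$, unrestricted SAM has a solution, and every solution satisfies (3) with*

$$\kappa=\frac{t_*^2-2}{3}.$$

*Consequently, for all sufficiently small $\rho>0$:*

1. *If $\Lambda^2>8\eta^2d$, then $w_1^{SAM}>w_1^*$.*
2. *If $\Lambda^2<8\eta^2d$, then $w_1^{SAM}<w_1^*$, and $R_\epsilon(w^{SAM})<R_\epsilon(w^*)$ for every $\epsilon\in[0,\eta)$.*

The second case includes ordinary parameter choices. For instance, $p=0.95$ and $\eta=3/\sqrt d$ give $\kappa\approx-0.59$.

### 4.4 Relation between SAM and AT

The next theorem replaces (2) by a statement valid at every radius.

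**Theorem 4.4.** *For coordinate or tangent SAM and every $\rho>0$, there is a unique $\epsilon=\epsilon(\rho)\in(0,\eta)$ with $w^{SAM}=w^{AT}(\epsilon)$. Every budget in $(0,\eta)$ arises in this way. The SAM solution is optimally robust at budget $\epsilon$ among all measurable classifiers. Moreover,*

$$\frac{c_0\,d}{\rho^2}\ \le\ \frac{\eta}{\epsilon}\ \le\ \frac{3d}{\rho^2}+\frac{5+(2t_*+m)^2}{2}, \tag{4}$$

*where $c_0=3$ for coordinate SAM and $c_0=1$ for tangent SAM.*

For coordinate SAM, (4) determines $\eta/\epsilon$ up to an additive term that is independent of $\rho$. This term is also independent of $d$ under the usual scaling $\eta\propto d^{-1/2}$.

## 5 General features and attack norms

### 5.1 A Gaussian mixture model

Now let $y$ be uniform on $\{\pm1\}$ and $x\mid y\sim\mathcal N(y\mu,\Sigma)$ in $\mathbb R^d$, with $d\ge3$. The vector $\mu\ne0$ and the matrix $\Sigma\succ0$ are arbitrary. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, and write $\|w\|_\Sigma^2=w^\top\Sigma w$.

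The attacker may change every coordinate, within budget $\epsilon$ in an arbitrary norm $\|\cdot\|$. Let $N$ be the dual norm. For $w\neq0$,

$$R_\epsilon(w)=\Phi\left(\frac{\mu\cdot w-\epsilon N(w)}{\|w\|_\Sigma}\right),\qquad A(w)=R_0(w).$$

We normalize the weights by $N$. The tangent SAM objective is then

$$S_\rho(w)=\sup_{\ell\in\partial N(w)}\ \min\left\{A(w+\delta):\ \ell\cdot\delta=0,\ \|\delta\|_2\le\rho N(w)\right\}. \tag{5}$$

Here $\partial N(w)=\{\ell:\|\ell\|=1,\ \ell\cdot w=N(w)\}$. This set is a single point for smooth $N$. At a corner of the unit sphere of $N$, the supremum lets the learner choose the supporting hyperplane.

**For $\ell_2$ attacks, (5) is the unrestricted SAM objective on unit weight vectors.** Indeed, put $\rho_0=\rho/\sqrt{1+\rho^2}$. At a unit vector $w$, the tangent disc of radius $\rho$ and the full ball of radius $\rho_0$ meet the same rays, namely those within angle $\arctan\rho$ of $w$. Hence

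$$S_\rho(w)=\min_{\|\delta\|_2\le\rho_0}A(w+\delta).$$

### 5.2 Adversarial training (AT)

Define

$$u_\epsilon=\arg\min_u\ \left\{\tfrac12\|u\|_\Sigma^2-\mu\cdot u+\epsilon N(u)\right\}.$$

**Proposition 5.1** (Bhagoji et al., 2019; Dan et al., 2020)**.** *For $0\le\epsilon<\|\mu\|$, the maximizers of $R_\epsilon$ are the positive multiples of $u_\epsilon$. Their robust accuracy $R_\epsilon^*=\Phi(\|u_\epsilon\|_\Sigma)$ is optimal among all measurable classifiers.*

For $\epsilon\ge\|\mu\|$ the attacker can erase the signal, so the proposition covers every nontrivial budget.

### 5.3 Sharpness-Aware Minimization (SAM)

For $s>0$, let $\nu(s)$ be the largest eigenvalue of

$$M_s=\Sigma-\mu\mu^\top/s^2 .$$

This function is nondecreasing and locally Lipschitz. By interlacing, $\lambda_2\le\nu(s)\le\lambda_1$. The following bound holds for every linear classifier, however it was trained.

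**Theorem 5.2 (Flatness certifies robustness).** *Suppose that $S_\rho(w)\ge\Phi(s)$ with $s,\rho>0$. Put $\nu=\nu(s)$ for $\ell_2$ attacks and $\nu=\lambda_3$ for a general attack norm. Then, for $0\le\epsilon\le s\rho\sqrt\nu$,*

$$R_\epsilon(w)\ \ge\ \Phi\left(\sqrt{s^2-\frac{\epsilon^2}{\nu\rho^2}}\right). \tag{6}$$

### 5.4 Relation between SAM and AT

**Theorem 5.3 (Exact equivalence).** *Put $\tau_\epsilon=\sqrt{\mu\cdot u_\epsilon}$. The equation*

$$\epsilon=\rho^2\,\nu(\tau_\epsilon)\,N(u_\epsilon) \tag{7}$$

*defines an increasing homeomorphism between $\epsilon\in(0,\|\mu\|)$ and $\rho\in(0,\infty)$. For matching values, the following hold.*

1. *For $\ell_2$ attacks and any $\mu,\Sigma$, the maximizers of $S_\rho$ are exactly the positive multiples of $u_\epsilon$. In particular, SAM attains $R^*_\epsilon$.*
2. *For any attack norm, every $w$ with $S_\rho(w)\ge S_\rho(u_\epsilon)$, and hence every SAM solution, satisfies*
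$$R_{\theta\epsilon}(w)\ge R^*_\epsilon,\qquad\theta=\sqrt{\lambda_3/\lambda_1}.$$
*If $\lambda_1=\lambda_3$, the conclusion of part 1 holds.*
3. *Replace $\|\delta\|_2$ by $\|\delta\|_\Sigma$ in (5), and replace (7) by $\epsilon=\rho^2N(u_\epsilon)$. Then the conclusion of part 1 holds for every $\mu$, every $\Sigma$ and every attack norm.*

In the cases of exact equivalence, (6) is an equality at $w=u_\epsilon$ and $s=\tau_\epsilon$. The certificate is therefore sharp.

As an example, take $\Sigma=I$ and $\ell_\infty$ attacks. By part 2, SAM returns

$$w_i\propto\operatorname{sgn}(\mu_i)\,(|\mu_i|-\epsilon)_+,\qquad\text{where}\quad \epsilon=\rho^2\sum_i(|\mu_i|-\epsilon)_+ .$$

Every feature whose mean the attacker can erase receives weight exactly zero.

The result is also stable under sampling. Suppose that empirical accuracy is within $\zeta$ of $A$ for all $w$. A maximizer $\hat w$ of the empirical version of (5) then has $S_\rho(\hat w)\ge\Phi(\tau_\epsilon)-2\zeta$, by (19) below. The right side of (6) is Lipschitz in $s$ near $\tau_\epsilon$. Thus, in the cases of exact equivalence, $R_\epsilon(\hat w)\ge R^*_\epsilon-O(\zeta)$ for a fixed model and budget.

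The proofs for Sections 4 and 5 are given in Appendix A.

## 6 Conclusion

In the models studied here, SAM with a suitable perturbation set has the same solutions as AT and attains optimal robust accuracy at every nontrivial budget. For Gaussian mixtures and $\ell_2$ attacks, the ordinary Euclidean ball is such a set. With a binary robust feature, tangent perturbations suffice, while unrestricted ones can reduce robustness.

The equivalence also means that SAM loses exactly as much population accuracy as AT at the matching budget. Its observed advantage in clean accuracy must therefore come from effects outside these population models. Our results do not address deep networks or the dynamics of the one-step SAM algorithm.

## A Proofs

For Section 4, define

$$F(t,h)=p\Phi(h+t)+q\Phi(h-t).$$

Conditioning on $yx_1$ gives, for $w'\ne0$,

$$R_\epsilon(w)=F\left(\frac{w_1}{\|w'\|_2},\ \frac{\eta\mathbf 1\cdot w'-\epsilon\|w'\|_1}{\|w'\|_2}\right). \tag{8}$$

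The function $F$ is strictly increasing in $h$, and

$$\partial_tF(t,h)=\sqrt{2pq/\pi}\;e^{-(h^2+t^2)/2}\sinh(\Lambda/2-ht). \tag{9}$$

Call a function *peaked at $T$* if it increases strictly up to $T$ and decreases strictly afterwards. For $h>0$, the function $F(\cdot,h)$ is peaked at $\Lambda/(2h)$. Its limits at $-\infty$ and $+\infty$ are $q$ and $p$.

### A.1 Proof for Proposition 4.1

**Proof.** Put $h=(\eta-\epsilon)\sqrt d$. For normalized $w$,

$$\eta\mathbf 1\cdot w'-\epsilon\|w'\|_1\le(\eta-\epsilon)\mathbf 1\cdot w'\le(\eta-\epsilon)d.$$

Hence

$$R_\epsilon(w)\le F(w_1/\sqrt d,\,h), \tag{10}$$

with equality exactly when $w'=\mathbf 1$. By (9), the unique maximizer is $w^{AT}(\epsilon)$.

Against an arbitrary classifier, the attacker can add $-\epsilon y$ to every Gaussian feature. The resulting distribution has log-odds $\Lambda x_1+2(\eta-\epsilon)\sum_{i\ge2}x_i$. Its Bayes accuracy is therefore $F(\Lambda/(2h),h)=R_\epsilon(w^{AT}(\epsilon))$. ∎

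### A.2 A one-dimensional lemma

**Lemma A.1.** *Let $h>0$, $\alpha\ge0$ and $t_0=\Lambda/(2h)$. The function $t\mapsto\min_{|z|\le\alpha}F(t+z,h)$ is peaked at a point $T=T(\alpha,h)$. This point is continuous in $(\alpha,h)$ and strictly increasing in $\alpha$, and $T(0,h)=t_0$. The number $G=1-t_0/T$ satisfies*

$$\frac{\alpha^2}{3+\frac12\alpha^2\left(3+(T+h)^2\right)}\le G\le\frac{\alpha^2}{3}. \tag{11}$$

**Proof.** The case $\alpha=0$ is immediate, so let $\alpha>0$. The minimum over $z$ is attained at an endpoint. The difference $F(t+\alpha,h)-F(t-\alpha,h)$ is positive for $t\le t_0-\alpha$, negative for $t\ge t_0+\alpha$, and strictly decreasing in between. Let $T$ be its unique zero.

For $t\le T$ the minimum is $F(t-\alpha,h)$, which is strictly increasing there. For $t\ge T$ it is $F(t+\alpha,h)$, which is strictly decreasing there. Continuity of $T$ follows from uniqueness of the zero and from $|T-t_0|\le\alpha$.

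Define the even function

$$K(b)=\ln\int_{-\alpha}^{\alpha}e^{bz-z^2/2}\,dz .$$

The difference above equals $p\varphi(t+h)e^{K(t+h)}-q\varphi(t-h)e^{K(t-h)}$. For $t>0$, it has the sign of

$$\Lambda-2ht+\int_{|t-h|}^{t+h}K'(b)\,db. \tag{12}$$

For $b>0$ we have $K'(b)=\mathbb E[Z\tanh(bZ)]$, where $Z$ has density proportional to $e^{-z^2/2}\cosh(bz)$ on $[0,\alpha]$. Since $z\tanh(bz)$ is strictly increasing, $K'(b)$ is positive and strictly increasing in $\alpha$. By (12), $T>t_0$ and $T$ is strictly increasing in $\alpha$.

Setting (12) to zero gives

$$G=\frac{\int_{|T-h|}^{T+h}K'(b)\,db}{\int_{|T-h|}^{T+h}b\,db}.$$

It remains to bound $K'(b)/b$ for $0<b\le T+h$.

*Upper bound.* By Chebyshev's association inequality, deleting the decreasing factor $e^{-z^2/2}$ from the density of $Z$ can only increase the expectation. Thus

$$K'(b)\le\alpha\coth(b\alpha)-1/b\le b\alpha^2/3 .$$

*Lower bound.* Let $Y$ have density proportional to $e^{bz-z^2/2}$ on $[-\alpha,\alpha]$, so that $K'(b)=\mathbb EY$. Integration by parts gives $\mathbb E[g'(Y)+(b-Y)g(Y)]=0$ for smooth $g$ vanishing at $\pm\alpha$. Put $U_0=\mathbb E[\alpha^2-Y^2]$ and $U_1=\mathbb E[Y(\alpha^2-Y^2)]$. The choices $g=\alpha^2-z^2$ and $g=z(\alpha^2-z^2)$ give

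$$2\,\mathbb EY+U_1=bU_0,\qquad 3U_0+bU_1=2\alpha^2+\mathbb E[Y^2(\alpha^2-Y^2)]\ge2\alpha^2 .$$

Hence $6\,\mathbb EY+(3+b^2)U_1\ge2b\alpha^2$. Also $U_1\le\alpha^2\,\mathbb EY$, because $\mathbb EY^3\ge0$. Therefore

$$\frac{K'(b)}{b}\ge\frac{\alpha^2}{3+\frac12\alpha^2(3+b^2)},$$

which proves (11). ∎

### A.3 Proof for Theorems 4.2 and 4.4

**Proof.** Divide weights and perturbations by $\sqrt d$. The weight becomes $(t,v)$ with $\|v\|_2=1$, and the radius becomes $r=\rho/\sqrt d$. Put $v_0=\mathbf 1/\sqrt d$.

**Step 1: the non-robust weights.** Consider a perturbation $(z,\delta')$ with $\delta'\perp v$ and $\|\delta'\|_2=c$. With $n=\sqrt{1+c^2}$, the perturbed accuracy is

$$F\left(\frac{t+z}{n},\ \frac{m\,v_0\cdot(v+\delta')}{n}\right).$$

At $v=v_0$ this equals $F((t+z)/n,m/n)$. If $v\ne v_0$, then for the same $(z,c)$ we can choose $\delta'$ with $v_0\cdot\delta'\le0$, which gives strictly smaller accuracy. Apply this to the worst pair $(z,c)$ for $(t,v_0)$. It shows that $(t,v_0)$ has strictly larger SAM objective than $(t,v)$. So we may fix $v=v_0$.

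**Step 2: existence and uniqueness.** Let $I=\{0\}$ for coordinate SAM and $I=[0,r]$ for tangent SAM. For $c\in I$, put $\alpha=\sqrt{r^2-c^2}$. The objective is

$$V(t)=\min_{c\in I}W_c(t),\qquad W_c(t)=\min_{|z|\le\alpha}F\left(\frac{t+z}{n},\frac mn\right).$$

By Lemma A.1, $W_c$ is peaked at $T_c=n\,T(\alpha/n,m/n)$, and $T_c$ is continuous in $c$. Since the minimum over $c$ is attained, the continuous function $V$ increases strictly up to $\min_cT_c$ and decreases strictly after $\max_cT_c$. It therefore has a maximizer between these points.

For $t_1<t_2<t_3$, choosing $c$ with $V(t_2)=W_c(t_2)$ gives $V(t_2)>\min\{V(t_1),V(t_3)\}$. So the maximizer is unique. Call it $\hat t$.

By the intermediate value theorem, $\hat t=T_c$ for some $c\in I$. The peak of $F(\cdot,m/n)$ is $nt_*$, so

$$\frac{\hat t}{t_*}=\frac{1+c^2}{1-G}, \tag{13}$$

where $G\in[0,1)$ is the quantity in Lemma A.1 for $(\alpha/n,m/n)$.

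**Step 3: bounds at every radius.** Put $C=3+\frac12r^2\left(3+(\hat t+m)^2\right)$. Since $n\ge1$, (11) gives $\alpha^2/(n^2C)\le G\le\alpha^2/3$. By (13),

$$\frac{\hat t}{t_*}\ge n^2(1+G)\ge1+c^2+\frac{\alpha^2}{C}\ge1+\frac{r^2}{C}>1 .$$

Thus $w_1^{SAM}>w_1^*$, and $w^{SAM}=w^{AT}(\epsilon)$ exactly for $\epsilon=\eta(1-t_*/\hat t)$. Optimal robustness follows from Proposition 4.1.

The last display also gives

$$\frac\eta\epsilon\le1+\frac C{r^2}=\frac3{r^2}+\frac{5+(\hat t+m)^2}{2}.$$

If $\hat t\le2t_*$, this implies the upper bound in (4). If $\hat t>2t_*$, that bound holds because $\eta/\epsilon<2$.

For the lower bound, (13) gives

$$\frac\epsilon\eta=\frac{c^2+G}{1+c^2}\le c^2+\frac{\alpha^2}3 .$$

This is at most $r^2$ for tangent SAM and equals $r^2/3$ for coordinate SAM. This proves (4).

**Step 4: all budgets occur.** The objective is jointly continuous in $(t,r)$, and its maximizer is unique and locally bounded in $r$. Hence $\hat t$ is continuous in $r$. By (4), $\hat t=t_*+O(r^2)$ as $r\to0$.

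As $t\to\infty$, $V(t)$ eventually decreases strictly to $p$. Therefore

$$F(\hat t-r,m)\ge V(\hat t)>p .$$

Since $F(-\infty,m)=q<p$, the quantity $\hat t-r$ is bounded below independently of $r$. So $\hat t\to\infty$ as $r\to\infty$, which proves both surjectivity claims. For coordinate SAM, $\hat t=T(r,m)$ is strictly increasing by Lemma A.1.

**Step 5: the coefficients.** For coordinate SAM, (4) gives $\epsilon/\eta=r^2/3+O(r^4)$, so $\kappa=1/3$.

For tangent SAM, put

$$f(t,k)=F\left(\frac t{\sqrt{1+k}},\frac m{\sqrt{1+k}}\right).$$

This function satisfies the heat equation $f_k=\frac12f_{tt}$. By (9), at $(t_*,0)$ we have $f_t=0$, $f_{tt}=-H$ and $f_{ttt}=2t_*H$ for some $H>0$. Consequently,

$$\frac{f(t_*,0)-f(t_*+a,k)}{H}=\frac{a^2+k}{2}-t_*\left(\frac{a^3}{3}+ak\right)+O(a^4+k^2). \tag{14}$$

The minimum defining each $W_c$ is attained at an endpoint, so

$$V(t)=\min_{|\xi|\le1}f\left(t+r\xi,\ r^2(1-\xi^2)\right).$$

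Put $t=t_*+\sigma r^2$ and $\beta=3(t_*-\sigma)/(2t_*)$. Uniformly for bounded $\sigma$, (14) gives

$$\frac{f(t_*,0)-V(t)}{H}=\frac{r^2}2+\frac{2t_*}{3}\,r^3\max_{|\xi|\le1}(\xi^3-\beta\xi)+O(r^4).$$

The maximum equals $1/4$ at $\beta=3/4$. Testing $\xi=1$ and $\xi=-1/2$ shows that it is always at least $\frac14+\frac12|\beta-\frac34|$. The optimal $\sigma$ is bounded by Step 4. Comparing it with $\sigma=t_*/2$ forces $\beta=3/4+O(r)$. Hence $\hat t=t_*(1+r^2/2)+O(r^3)$. ∎

### A.4 Proof for Theorem 4.3

**Proof.** We keep the scaling of A.3, so $w^*=(t_*,v_0)$.

On the normalized set, $A$ has the unique maximizer $w^*$. As $t\to\pm\infty$ it tends, uniformly in $v$, to $p$ or $q$, and both are smaller than $A(w^*)$. The SAM objective is at most $A$, and its value at $w^*$ tends to $A(w^*)$ as $r\to0$. Hence solutions exist for small $r$, and all of them converge to $w^*$.

Write a displacement as $\Delta=(a,\ bv_0+z)$ with $z\perp v_0$. By (8),

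$$A(w^*+\Delta)=f\left(t_*+\frac{a-t_*b}{1+b},\ \frac{\|z\|_2^2}{(1+b)^2}\right).$$

Put $E(\Delta)=(A(w^*)-A(w^*+\Delta))/H$. By (14),

$$E(\Delta)=\tfrac12Q(\Delta)+P(\Delta)+O(\|\Delta\|_2^4),\qquad Q(\Delta)=(a-t_*b)^2+\|z\|_2^2 .$$

Here $P$ is a homogeneous cubic, whose value at $z=0$ is

$$-b(a-t_*b)^2-\tfrac13t_*(a-t_*b)^3 .$$

Put $J=1+t_*^2$ and $\sigma=t_*(t_*^2-2)/3$. The form $Q$ has the simple top eigenvalue $J$, with unit eigenvector $e=(1,-t_*v_0)/\sqrt J$. Its other eigenvalues are $0$ and $1$. Substitution gives $P(e)=-\sqrt J\,\sigma$.

*A competitor.* Take $\Delta_0=(\sigma r^2,0)$. For $\|\xi\|_2\le1$,

$$E(\Delta_0+r\xi)=\tfrac12r^2Q(\xi)+r^3g(\xi)+O(r^4),\qquad g(\xi)=\sigma\sqrt J\,e\cdot\xi+P(\xi).$$

Let $\omega$ be the distance from $\xi$ to $\{e,-e\}$. Since $g(\pm e)=0$, we have $|g(\xi)|=O(\omega)$. Also,

$$J-Q(\xi)\ge(J-1)\left(1-(e\cdot\xi)^2\right)\ge\tfrac12(J-1)\omega^2 .$$

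Maximizing the resulting quadratic bound in $\omega$ gives

$$\max_{\|\xi\|_2\le1}E(\Delta_0+r\xi)\le\tfrac12Jr^2+O(r^4). \tag{15}$$

*Any solution.* Let $w^*+\Delta$ be a solution. Both numbers $E(\Delta\pm re)$ are at most the right side of (15). Averaging them gives

$$Q(\Delta)=O\left(\|\Delta\|_2^3+r^2\|\Delta\|_2+r^4\right).$$

The normalization says that $b=-(b^2+\|z\|_2^2)/2$, so $Q(\Delta)=(1+o(1))\|\Delta\|_2^2$. It follows that $\|\Delta\|_2=O(r^2)$ and $b=O(r^4)$. Expanding again,

$$E(\Delta\pm re)=\tfrac12Jr^2\pm r\sqrt J\,(a-\sigma r^2)+O(r^4).$$

Now (15) forces $a=\sigma r^2+O(r^3)$. This is (3) with the stated $\kappa$.

The sign of $\kappa$ is that of $\Lambda^2-8\eta^2d$. If it is negative, then $t<t_*$ for small $r$. For $0\le\epsilon<\eta$ and $h=(\eta-\epsilon)\sqrt d$, we have $t_*\le\Lambda/(2h)$. So (9) and (10) give

$$R_\epsilon(w^{SAM})\le F(t,h)<F(t_*,h)=R_\epsilon(w^*).\qquad∎$$

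### A.5 Proof for Proposition 5.1

**Proof.** We include the argument because its identities are needed below. The optimality condition shows that $u_\epsilon=0$ exactly when $\epsilon\ge\|\mu\|$. For smaller $\epsilon$, there is $\ell\in\partial N(u_\epsilon)$ with

$$\mu=\Sigma u_\epsilon+\epsilon\ell,\qquad\text{and hence}\qquad\tau_\epsilon^2=\|u_\epsilon\|_\Sigma^2+\epsilon N(u_\epsilon). \tag{16}$$

For any $w\neq0$,

$$\mu\cdot w-\epsilon N(w)\le(\mu-\epsilon\ell)\cdot w=u_\epsilon^\top\Sigma w\le\|u_\epsilon\|_\Sigma\|w\|_\Sigma .$$

Equality holds throughout exactly for positive multiples of $u_\epsilon$. Finally, the attack $x\mapsto x-\epsilon y\ell$ produces the classes $\mathcal N(y\Sigma u_\epsilon,\Sigma)$, whose Bayes accuracy is $\Phi(\|u_\epsilon\|_\Sigma)$. ∎

### A.6 Proof for Theorem 5.2

**Proof.** Taking $\delta=0$ shows that $\mu\cdot w>0$. We claim that

$$\mu\cdot w\ge s\sqrt{\|w\|_\Sigma^2+\nu\rho^2N(w)^2}. \tag{17}$$

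By Cauchy–Schwarz in $\mathbb R^2$, the right side is at least

$$\sqrt{s^2-\epsilon^2/(\nu\rho^2)}\;\|w\|_\Sigma+\epsilon N(w).$$

So the claim implies (6).

*General norm.* Fix $\ell\in\partial N(w)$. The span of the top three eigenvectors of $\Sigma$ contains a vector $\delta$ orthogonal to both $\ell$ and $\mu$, with $\|\delta\|_2=\rho N(w)$. Choose its sign so that $w^\top\Sigma\delta\ge0$. Then

$$A(w+\delta)\le\Phi\left(\frac{\mu\cdot w}{\sqrt{\|w\|_\Sigma^2+\lambda_3\rho^2N(w)^2}}\right).$$

The right side does not depend on $\ell$, so it bounds $S_\rho(w)$. This proves (17) with $\nu=\lambda_3$.

*Euclidean norm.* Scale so that $\|w\|_2=1$, and write $M=M_s$. The hypothesis implies

$$(w+\delta)^\top M(w+\delta)\le0\qquad\text{for all }\delta\perp w\text{ with }\|\delta\|_2\le\rho. \tag{18}$$

Let $e$ be a unit eigenvector of $M$ for $\nu=\nu(s)>0$, with $e\cdot w\ge0$. Since $e^\top Me>0$, (18) shows that its angle $\psi$ with $w$ lies in $(\arctan\rho,\ \pi/2]$.

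Write $e=w\cos\psi+e'\sin\psi$, where $e'\perp w$ is a unit vector. Then $w+\rho e'=aw+be$, with

$$a=1-\rho\cot\psi\in(0,1],\qquad b=\rho/\sin\psi\ge\rho .$$

By (18),

$$0\ge a^2\,w^\top Mw+2ab\,\nu\cos\psi+b^2\nu\ge a^2\,w^\top Mw+\rho^2\nu .$$

Thus $w^\top Mw\le-\rho^2\nu$. By the definition of $M$, this is (17). ∎

### A.7 Proof for Theorem 5.3

**Proof.**

**Step 1: the correspondence of radii.** Strong convexity makes $u_\epsilon$ continuous in $\epsilon$. Comparing the objectives at two budgets shows that $N(u_\epsilon)$ is nonincreasing. It is positive for $\epsilon<\|\mu\|$ and zero at $\|\mu\|$. Hence $k_\epsilon=\epsilon/N(u_\epsilon)$ is an increasing homeomorphism from $(0,\|\mu\|)$ onto $(0,\infty)$.

By (16), $u_\epsilon$ also minimizes

$$\tfrac12\|u\|_\Sigma^2-\mu\cdot u+\tfrac12k_\epsilon N(u)^2,$$

and the minimum value is $-\tau_\epsilon^2/2$. This value is nondecreasing in $k_\epsilon$. So $\tau_\epsilon$ is nonincreasing, and so is $\nu(\tau_\epsilon)\in[\lambda_2,\lambda_1]$. Equation (7) reads $\rho^2=k_\epsilon/\nu(\tau_\epsilon)$, which proves the first assertion.

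**Step 2: the AT solution is flat.** Write $u=u_\epsilon$, $\tau=\tau_\epsilon$ and $M=M_\tau$, and take $\ell$ from (16). Since $\mu\cdot u=\tau^2$,

$$Mu=\Sigma u-\mu=-\epsilon\ell .$$

For $\ell\cdot\delta=0$ and $\|\delta\|_2\le\rho N(u)$, (7) now gives

$$(u+\delta)^\top M(u+\delta)=-\epsilon N(u)+\delta^\top M\delta\le-\epsilon N(u)+\nu(\tau)\rho^2N(u)^2=0 .$$

Thus $|\mu\cdot(u+\delta)|\ge\tau\|u+\delta\|_\Sigma$. The right side is positive, because $\ell\cdot(u+\delta)=N(u)>0$. The set of perturbations is connected and $\mu\cdot u>0$, so $\mu\cdot(u+\delta)$ is positive throughout. Therefore

$$S_\rho(u)\ge\Phi(\tau). \tag{19}$$

**Step 3: every equally flat classifier is robust.** Let $S_\rho(w)\ge S_\rho(u)$. By (19), Theorem 5.2 applies with $s=\tau$. Equations (7) and (16) give

$$\tau^2-\frac{\epsilon^2}{\nu(\tau)\rho^2}=\tau^2-\epsilon N(u)=\|u\|_\Sigma^2 .$$

For $\ell_2$ attacks, (6) therefore yields $R_\epsilon(w)\ge R_\epsilon^*$. By Proposition 5.1, $w$ is a positive multiple of $u$. Every other direction thus has strictly smaller SAM objective than $u$, which proves part 1.

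For a general norm,

$$\frac{(\theta\epsilon)^2}{\lambda_3\rho^2}=\frac{\epsilon^2}{\lambda_1\rho^2}\le\frac{\epsilon^2}{\nu(\tau)\rho^2}.$$

So (6) yields $R_{\theta\epsilon}(w)\ge R_\epsilon^*$. If $\lambda_1=\lambda_3$, then $\theta=1$ and the same uniqueness argument applies. This proves part 2.

For part 3, substitute $\tilde x=\Sigma^{-1/2}x$, $\tilde w=\Sigma^{1/2}w$ and $\tilde\delta=\Sigma^{1/2}\delta$. The covariance becomes the identity, and $\|\tilde\delta\|_2=\|\delta\|_\Sigma$. The attack norm becomes $\|\Sigma^{1/2}\cdot\|$, whose dual norm at $\tilde w$ equals $N(w)$. Tangency and all accuracies are preserved. Part 2, applied with all eigenvalues equal to $1$, gives the claim. ∎
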